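\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{booktabs}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cs}{c_{\rm s}}
\newcommand{\cf}{c_{\rm f}}
\newcommand{\Qs}{Q_{\rm s}}
\newcommand{\Qf}{Q_{\rm f}}
\newcommand{\Cs}{C_{\rm s}}
\newcommand{\Cf}{C_{\rm f}}
\newcommand{\Breq}{B_{\rm req}}
\newcommand{\Citir}{\c{C}{\i}t{\i}r}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Storage Dichotomy for Joint Freshness and Deadline Feasibility in Store-and-Forward Satellite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store-and-forward satellite with periodic contacts can collect $\Qs$ packets and forward $\Qf$ packets per period. For one status flow and one short-deadline event class on adjacent one-slot contacts, \Citir{} showed that storage beyond $\min\{\Qs,\Qf\}$ does not help to meet freshness and deadline contracts. In the same model, we determine which links have this property for all traffic. It holds exactly when $\Qs\le\Qf$, or when the service and feeder windows are disjoint and $\Qf$ packets fit in one service slot. On any other links, for every $B$, some workload with $O(B)$ status flows and one Poisson event class is feasible with enough storage but not with storage $B$. Status traffic alone, or one event class alone, never needs more than $\min\{\Qs,\Qf\}$. The loss need not shrink as $B$ grows. For each $r\ge2$ we give links on which, for every $B$ and every event rate $\lambda\le1/3$, suitable zero-stale flows force a miss fraction of at least $\lambda/(12r)$ with storage $B$, while more storage achieves $(3\lambda)^r/(r+1)!$.
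\end{abstract}

\section{Introduction}

A store-and-forward satellite picks up packets during a service contact and holds them until a feeder contact connects it to the ground. Its memory is fixed before launch, whereas its traffic changes over the mission. A storage size that depends only on the contact calendar and the link capacities would therefore be valuable.

There is a natural candidate. If at most $\Qs$ packets can be collected and at most $\Qf$ forwarded per period, holding more than $Q=\min\{\Qs,\Qf\}$ appears pointless, since the excess could wait at the sources. \Citir~\cite{citir} proves this for one status flow and one class of event reports that share adjacent one-slot contacts, with deadlines that allow one contact pair. That lossless reduction leads to an exact feasibility test in which the two link capacities and the storage enter only through their minimum. The extension of the test to other calendars and to several flows is left open there.

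The obstacle to extending the reduction is late information. Events reported at the end of a service contact can change which status updates ought to be forwarded next, when too little service capacity remains to fetch them. The satellite can respond only if it already holds the updates for each possible report.

We determine how far the storage rule extends. Theorem~\ref{thm:dichotomy} divides all calendars and link capacities of the model into two groups. In the first, storage $Q$ serves every workload that any storage serves. In the second, no fixed storage does so, even with one event class. Proposition~\ref{prop:alone} shows that neither the status flows nor the event class would need more than $Q$ alone, and Corollary~\ref{cor:linear} gives the order of the worst-case requirement. For a family of links with a two-slot service window, Theorem~\ref{thm:gap} shows that the worst-case loss in event delivery stays bounded away from zero however large the storage is.

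\section{Related Work}

The closest work is~\cite{citir}, whose model we use. Its Lemma~2 is the reduction described above, and its Theorem~1 attains the status-only freshness optimum when both links and the buffer can take one packet per flow. Its necessary conditions for general calendars do not involve storage. The two constructions in our Lemma~\ref{lem:reduction} adapt the two cases in the proof of its Lemma~2. Our main contribution is the converse.

Small relay buffers are known to suffice in several settings. Bedewy et al.~\cite{bedewy} note that their last-generated-first-served policies for one multihop flow need at most one waiting packet per link. Arafa and Ulukus~\cite{arafa} show that, in an offline two-hop energy-harvesting problem, updates should reach the relay just as it is ready to forward them. A recent study of satellite storage~\cite{keep} observes, in its own model, that memory beyond what can be filled between contacts or emptied during one goes unused. For throughput objectives, Giaccone et al.~\cite{giaccone} and Le et al.~\cite{le} bound the loss from finite internal buffers by terms that vanish as the buffers grow.

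Sun et al.~\cite{sun} and Fountoulakis et al.~\cite{fountoulakis} combine age and timely-throughput requirements on one hop, where relay storage does not arise. Our proofs use several classical tools: the backlog bound for a work-conserving link~\cite{cruz}, the cycle lemma~\cite{dvoretzky}, earliest-deadline-first scheduling~\cite{horn}, and the interchange argument for weighted completion times~\cite{smith}. We claim none of these as new.

\section{System Model and QoS Requirements}

\subsection{Links and Contact Calendar}

Time is slotted, and boundary $t\in\mathbb Z_{\ge0}$ is the start of slot $t$. The \emph{links} are specified by integers $(P,S,\phi,w,\cs,\cf)$ with $1\le S,w\le P$, $0\le\phi<P$ and $\cs,\cf\ge1$. Slot $t$ is a service slot if $t\bmod P<S$, and a feeder slot if $(t-\phi)\bmod P<w$. The windows are \emph{disjoint} if no slot is of both kinds.

A service slot offers $\cs$ service \emph{units} and a feeder slot offers $\cf$ feeder units. Each unit carries one packet. Let $\Cs[x,y]$ and $\Cf[x,y]$ count the units in slots $x,\ldots,y$, with value zero if $y<x$. Put
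\[
\Qs=\cs S,\qquad \Qf=\cf w,\qquad Q=\min\{\Qs,\Qf\}.
\]

A packet generated at $g$ can be collected in a slot $u\ge g$ and forwarded in a slot $v\ge u+1$. It is then onboard at boundaries $u+1,\ldots,v$ and is delivered at $v+1$. With storage $B$, at most $B$ packets may be onboard at any boundary. Packets may wait at their sources and may be discarded at either node. They cannot be duplicated.

\subsection{Traffic and Contracts}

Status flow $i$ in a finite set $\mathcal I$ generates updates at times $o_i+kh_i$, $k\ge0$, where $0\le o_i<h_i$. Its age $\Delta_i(t)$ is $t$ minus the newest generation time delivered by $t$, starting from a fixed initial timestamp at most zero. The flow is \emph{stale} at $t$ if $\Delta_i(t)>A_i$, and \emph{fresh} otherwise. Its contract is
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\{\Delta_i(t)>A_i\}\le\varepsilon_i .
\]
A flow with $\varepsilon_i=0$ is called \emph{zero-stale}.

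Each of finitely many event classes $j$ generates a Poisson number of packets with mean $\lambda p_j$ per slot, independently across slots and classes, where $\sum_jp_j=1$. An event generated at $g$ misses, and is removed, unless it is delivered by $g+D_j$. Let $N_j^{\rm miss}(T)$ count the misses among class-$j$ events generated before $T$. For $\lambda>0$, the contract is
\[
M_j=\limsup_{T\to\infty}\frac{\E N_j^{\rm miss}(T)}{\lambda p_jT}\le\eta_j .
\]
All tolerances lie in $[0,1)$. A \emph{workload} consists of the flows, the classes, the rate $\lambda$ and the contracts.

\subsection{Causality and Required Storage}

Policies are causal and may be randomized. The satellite knows all parameters, its buffer and its past actions. In each service slot it also learns which packets are pending at the sources, including that slot's arrivals. In other slots it learns nothing about the sources.

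One policy can simulate another. The real sources discard nothing, and the satellite draws all random seeds in advance and reproduces any source-side discards from the reports. Events that expire before meeting a service slot cannot succeed and are independent of the other arrivals, so the simulation may sample them.

Let $\Breq$ be the least storage $B\ge1$ with which some policy meets all contracts. A workload is \emph{servable} if $\Breq<\infty$.

\section{Storage Saturation}

This section identifies the links on which $\Breq$ is bounded over all servable workloads. It then gives two upper bounds that hold on all links.

\subsection{The Range of the Lossless Reduction}

Call the links \emph{saturating} if
\begin{equation}\label{eq:sat}
\begin{gathered}
\Qs\le\Qf,\quad\text{or}\\
\text{the windows are disjoint and }\Qf\le\cs .
\end{gathered}
\end{equation}
In the first case, the feeder link keeps up with everything that is collected. In the second, the satellite can wait for the last service slot and collect exactly what it will forward.

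\begin{lemma}[Lossless Reduction on Saturating Links]\label{lem:reduction}
On saturating links, every policy with storage $B$ can be replaced by one with storage $\min\{B,Q\}$ without increasing any stale or miss fraction. If the windows are disjoint, the new policy has an empty buffer after each feeder window.
\end{lemma}

\begin{theorem}[Storage Dichotomy]\label{thm:dichotomy}
Fix the links.
\begin{enumerate}
\item If they are saturating, every servable workload has $\Breq\le Q$.
\item Otherwise, for every $B\ge1$, there is a servable workload with $\Breq>B$. It has $2(B+2)\Qs\Qf$ status flows, all with the same period and offset, and one event class with deadline at most $(B+2)P$.
\end{enumerate}
\end{theorem}

For disjoint windows, the required storage is thus unbounded exactly when
\[
\cs<\cf w<\cs S .
\]
This range is empty for $S=1$, which includes the contact pair of~\cite{citir}. For disjoint windows the bound $Q$ in part~1 is also attained. Take $Q$ zero-stale flows with $h=P$, $o=0$ and $A=2P-1$. Each update must be delivered in its own period, so all $Q$ must be onboard when the feeder window opens.

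\textbf{Example 1.} Let $P\ge2$, $S=w=1$, $\cs=2$ and $\cf=1$. With $\phi=1$, one packet of storage serves every servable workload. With $\phi=0$, no fixed storage does. The same failure occurs with unit capacities and disjoint windows, for instance when $P=5$, $S=3$, $\phi=3$ and $w=2$.

\subsection{Each Traffic Type Alone}

When the service link has the larger volume, there is a phase from which it can keep the feeder link full.

\begin{lemma}[Starting Phase]\label{lem:phase}
If $\Qs\ge\Qf$, some $\theta\in\{0,\ldots,P-1\}$ satisfies
\begin{equation}\label{eq:phase}
\Cs[\theta,t-1]\ge\Cf[\theta+1,t]\qquad\text{for all }t>\theta .
\end{equation}
\end{lemma}

This lets the satellite postpone its collections whenever it knows early enough what it will forward.

\begin{proposition}[Separate Traffic]\label{prop:alone}
On any links, a servable workload has $\Breq\le Q$ if it has no events, or if it has one event class and no status flows.
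\end{proposition}

The proof also covers arbitrary traffic when all arrivals are known in advance. The large requirement of the workloads in Theorem~\ref{thm:dichotomy} therefore depends on both the mixing of traffic types and causality.

\subsection{A Traffic-Dependent Bound}

\begin{proposition}[General Storage Bound]\label{prop:general}
On any links, every servable workload with largest deadline $D_{\max}$ satisfies
\[
\Breq\le|\mathcal I|+\Qs\lceil D_{\max}/P\rceil .
\]
\end{proposition}

Together with part~2 of Theorem~\ref{thm:dichotomy}, this determines the order of growth.

\begin{corollary}[Linear Worst Case]\label{cor:linear}
Fix nonsaturating links. Among servable workloads with at most $n$ status flows and deadlines at most $nP$, the largest value of $\Breq$ is $\Theta(n)$.
\end{corollary}

\section{Workloads That Require Large Storage}

This section gives two constructions. The first works on all nonsaturating links but violates the contracts by a very small margin. The second uses particular links and has a margin independent of $B$.

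\subsection{A Construction for All Nonsaturating Links}\label{subsec:general}

Fix nonsaturating links and $B\ge1$. Then $\Qs>\Qf$, and there are a service slot $\tau$ and a slot $\tau'\in[\tau,\tau+P-1]$ with
\begin{equation}\label{eq:late}
m\equiv\Cf[\tau,\tau']>\Cs[\tau,\tau'-1].
\end{equation}
If the windows overlap, let $\tau=\tau'$ lie in both. Otherwise, take the last service slot and the last feeder slot of one period. Note that $m\le\Qf$.

Move the time origin to the phase $\theta$ of Lemma~\ref{lem:phase}, and put
\[
N=B+1,\qquad L=2(N+1)\Qs,\qquad H=LP .
\]
Shift $\tau$ and $\tau'$ by a multiple of $P$ so that the event deadline $D=H+1-\tau$ satisfies $NP<D\le(N+1)P$.

All flows generate their updates at multiples of $H$. \emph{Frame}~$0$ consists of the updates generated at $0$, the service units of slots $0,\ldots,H-1$, and the events and feeder units of slots $1,\ldots,H$. Frame $f$ is its shift by $fH$. Call slots $1,\ldots,\tau-1$ \emph{closed} and slots $\tau,\ldots,H$ \emph{open}. Their feeder units number $K=\Cf[1,\tau-1]$ and $n=\Cf[\tau,H]$, where
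\begin{equation}\label{eq:sizes}
K+n=\Qf L,\qquad N\Qf\le n\le(N+1)\Qf<\tau .
\end{equation}
The last inequality holds because $\tau>(2\Qs-1)(N+1)P$.

There are $K$ zero-stale \emph{guard} flows with threshold $H+\tau-1$. Apart from startup, they stay fresh exactly when every update is forwarded in a closed slot of its own frame. Call a frame \emph{regular} if all its guard updates are so forwarded. They then occupy all its closed units.

There are also $n$ \emph{ranked} flows, with thresholds $A_i=H+i$ for $i=1,\ldots,n$. Within a frame, ``update $i$'' means the update of ranked flow $i$. If it is forwarded in open slot $v$, it keeps its flow fresh at the $H+i-v$ boundaries $v+1,\ldots,H+i$.

The remaining tolerances are chosen by means of a reward. Put $W=2n+D$. An irregular frame earns zero. A regular frame earns $W^2$ for each event forwarded in an open slot, and
\begin{equation}\label{eq:reward}
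\rho_i(v)=(W-i)(H+i-v)
\end{equation}
if its update $i$ is forwarded in open slot $v$. Updates of higher rank are worth more, while those of lower rank lose value faster. The update to send first is therefore the least valuable one that is sent at all, and its identity depends on the number of events.

For $k\in\{0,\Qf,\ldots,(N-1)\Qf\}$, let $\omega_k$ be the arrival pattern with $k$ events in slot $\tau$ and none elsewhere in the frame. \emph{Plan $k$} fills the open units, in time order, with updates $k+1,\ldots,n$ followed by the $k$ events. Let $R_k$ be its reward in a regular frame.

A \emph{strategy} is a deterministic rule for sending the packets of frame $0$ on the units of frame $0$. Its decisions in slot $t$ may depend only on the frame's arrivals up to the latest service slot at or before $t$.

\begin{lemma}[Incompatible Plans]\label{lem:plans}
No strategy earns more than $R_k$ on $\omega_k$. A strategy that earns $R_k$ forwards all $k$ events, and forwards each update $i>k$ in the same slot as plan $k$. Every strategy with storage $B$ earns at most $R_k-1$ on $\omega_k$ for some $k$.
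\end{lemma}

Appendix~\ref{app:lower} turns this loss into contracts that storage $B$ cannot meet.

\subsection{A Miss-Fraction Gap Independent of Storage}\label{subsec:gap}

For an integer $r\ge2$, consider the links and deadline
\begin{equation}\label{eq:family}
\begin{gathered}
P=3,\quad S=2,\quad\phi=2,\quad w=1,\\
\cs=2r+1,\quad\cf=4r+1,\quad D=4 .
\end{gathered}
\end{equation}
As in~\cite{citir}, the contacts are adjacent and each event has one eligible feeder slot. The service window has two slots instead of one.

\begin{theorem}[Persistent Loss]\label{thm:gap}
Assume~\eqref{eq:family} and one event class of rate $0<\lambda\le1/3$. For every $B\ge1$ there is a finite set of zero-stale status flows with the following properties.
\begin{enumerate}
\item Some policy with finite storage meets all freshness contracts and has
\[
M\le\frac{(3\lambda)^r}{(r+1)!}.
\]
\item Every policy with storage $B$ that meets all freshness contracts has
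\[
M\ge\frac{\lambda}{12r}.
\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:alone}, the freshness contracts alone can be met whenever $B\ge4r+1$, so part~2 is not vacuous.

The flows are as follows. Period $k$ has service slots $3k$ and $3k+1$ and feeder slot $3k+2$. Its \emph{early} events are generated in slots $3k-1$ and $3k$, and its \emph{late} events in slot $3k+1$. These events can succeed only in period $k$. For a large even integer $n$, put
\begin{equation}\label{eq:gap-parameters}
\begin{aligned}
L&=rn,\qquad L_1=(r-1)n,\\
G&=\lfloor((3r+1)\lambda+1/30)\,n\rfloor,\\
K&=(3r+1)L-(r+1)n-G-r .
\end{aligned}
\end{equation}
A frame now consists of $L$ periods. The first $L_1$ are \emph{off-peak} and the last $n$ are \emph{peak}. There are three kinds of flows. Apart from startup, each stays fresh exactly when the stated requirement holds.
\begin{itemize}
\item There are $2r$ \emph{fast} flows with $(h,o,A)=(3,1,7)$. Call the update generated at $3k+1$ update $k$. For every $k$, update $k-1$ or update $k$ must be forwarded by the end of period $k$.
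\item For each $k\in\{L_1,\ldots,L-1\}$ there are $r+1$ \emph{pinned} flows with $(h,o,A)=(3L,3k+1,3L+1)$. Each update must be collected as soon as it is generated and forwarded in the next slot.
\item There are $K$ \emph{bulk} flows with $(h,o,A)=(3L,0,6L-1)$. Each update must be forwarded within its frame.
\end{itemize}

If each fast flow is refreshed every second period with its newest update, the second service slot of a peak period is full. A late event can enter only if an older fast update is available to replace the one it displaces. Collecting such reserves uses service capacity even when no event comes. A large buffer frees that capacity by holding bulk updates collected off-peak.

\section{Numerical Values and Deployment Implications}

\subsection{The Cost of a Fixed Storage Size}

Table~\ref{tab:gap} evaluates the bounds of Theorem~\ref{thm:gap}. With $r=8$ and one event per period on average, enough storage gives a miss fraction below $3\times10^{-6}$. For any storage size fixed in advance, one of these workloads forces a miss fraction above $3\times10^{-3}$. Even on the fixed links with $r=2$, the ratio of the bounds is $1/(36\lambda)$, which is unbounded in light traffic.

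\begin{table}[t]
\caption{Miss-fraction bounds of Theorem~\ref{thm:gap}, rounded outward}
\label{tab:gap}
\centering
\begin{tabular}{ccccc}
\toprule
$r$ & $(\cs,\cf)$ & $\lambda$ & Enough storage & Storage $B$\\
\midrule
2 & $(5,9)$ & $10^{-3}$ & $\le1.5\times10^{-6}$ & $\ge4.1\times10^{-5}$\\
4 & $(9,17)$ & $10^{-2}$ & $\le6.8\times10^{-9}$ & $\ge2.0\times10^{-4}$\\
8 & $(17,33)$ & $1/3$ & $\le2.8\times10^{-6}$ & $\ge3.4\times10^{-3}$\\
10 & $(21,41)$ & $1/3$ & $\le2.6\times10^{-8}$ & $\ge2.7\times10^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From the Dichotomy to a Provisioning Choice}

An operator can first check~\eqref{eq:sat}. If it holds, storage $Q$ suffices for every servable workload. If it fails, no exact feasibility test for all workloads can depend on storage only through $\min\{B,B_0\}$, where $B_0$ is determined by the links. In particular, no effective capacity of the form $\min\{\Qs,\Qf,B\}$ describes such links.

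Storage can then be sized from the traffic by Proposition~\ref{prop:general}, or the feeder volume can be raised to $\Qs$. In~\eqref{eq:family}, the second choice adds one feeder unit per period. By Lemma~\ref{lem:reduction}, it attains the miss fraction in part~1 of Theorem~\ref{thm:gap} with storage $4r+2$.

\section{Conclusion}

Storage can be sized from the links alone exactly under condition~\eqref{eq:sat}. On all other links, status flows and one event class can together require storage proportional to the number of flows, although either type alone needs at most $Q$. On the links~\eqref{eq:family}, the worst-case miss penalty does not vanish as storage grows.

These are worst-case results. The workloads depend on $B$, and their number of flows grows with $B$. Theorem~\ref{thm:dichotomy} uses finely tuned tolerances, and Theorem~\ref{thm:gap} holds the zero-stale contracts fixed. We do not know whether a miss gap independent of $B$ exists for zero-stale flows on all nonsaturating links, or whether one flow and one event class can require unbounded storage.

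\appendices

\section{Proofs for Storage Saturation}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{IEEEproof}
Simulate the given policy $\pi$.

Suppose $\Qs\le\Qf$. Make the same collections as $\pi$, and apply its discards to the packets still onboard. In each feeder slot, forward those packets selected by $\pi$ that are still onboard, and fill the remaining units with any other onboard packets. The onboard set is always contained in that of $\pi$, and no delivery is later. The occupancy $q_t$ satisfies $q_0=0$ and
\[
q_{t+1}\le[q_t-\Cf[t,t]]^++\Cs[t,t].
\]
Hence
\[
q_{t+1}\le\max_{0\le x\le t}\bigl(\Cs[x,t]-\Cf[x+1,t]\bigr).
\]
With $k=\lfloor(t-x)/P\rfloor$, each term is at most $(k+1)\Qs-k\Qf\le\Qs=Q$. If the windows are disjoint, each feeder window clears all packets from the preceding service window.

Now suppose that the windows are disjoint and $\Qf\le\cs$, so $Q=\Qf$. No report arrives between the last service slot of a period and the end of its feeder window. In that service slot, the simulation therefore determines which packets $\pi$ will forward in the window. They have all been generated and none has expired. They number at most $\min\{B,\Qf\}\le\cs$, because $\pi$ holds them all when the window opens. Collect exactly these packets in that slot, and forward them when $\pi$ does.
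\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:phase}}

\begin{IEEEproof}
Let $F(t)=\Cs[0,t-1]-\Cf[1,t]$. Then $F(t+P)-F(t)=\Qs-\Qf\ge0$. A minimizer $\theta$ of $F$ on $\{0,\ldots,P-1\}$ thus minimizes $F$ on all $t\ge0$. The inequality $F(t)\ge F(\theta)$ is~\eqref{eq:phase}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:alone}}

\begin{IEEEproof}
By Lemma~\ref{lem:reduction}, assume $\Qs>\Qf$. Call a policy \emph{committed} if it decides whether and when to forward each packet by the first service slot at or after that packet's generation. We first show that a committed policy $\pi$ can be replaced by one with storage $\Qf$.

Put $\theta_k=\theta+kP$. Let batch $k$ consist of the packets that $\pi$ forwards in slots $\theta_k+1,\ldots,\theta_{k+1}$. It has at most $\Qf$ members. To a member with generation time $g$ and forwarding slot $v$, assign the collection interval
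\[
[\max\{g,\theta_k\},\,v-1]\subseteq[\theta_k,\theta_{k+1}-1].
\]
Any subinterval $[x,y]$ of $[\theta_k,\theta_{k+1}-1]$ contains at most $\Cs[x,y]$ of these intervals. If $x>\theta_k$, this holds because $\pi$ collected the corresponding packets within $[x,y]$. If $x=\theta_k$, their number is at most $\Cf[\theta_k+1,y+1]$, and~\eqref{eq:phase} applies by periodicity.

In each service slot, collect packets whose intervals have begun, earliest right endpoint first. This rule is causal because $\pi$ is committed. Suppose it first fails on a packet with right endpoint $y$. Take the least $x\ge\theta_k$ such that every service unit in $[x,y]$ carries a packet with right endpoint at most $y$. By minimality, the intervals of these packets and of the failed packet all lie in $[x,y]$. This contradicts the count above.

Each batch can therefore be forwarded exactly as under $\pi$, with only one batch onboard at any boundary. Omitting the finitely many transmissions in slots up to $\theta$ changes no long-run fraction.

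Without events, every policy is committed once its seeds are drawn. It remains to find an optimal committed policy for one event class.

Order the events by generation time, and order the units of each link by time. Offer each event the first service unit that follows that of the last admitted event and does not precede its own generation. Then offer it the first feeder unit that follows that of the last admitted event and lies in a later slot than the offered service unit. Admit the event if this meets its deadline. This policy is committed.

Suppose any policy delivers events $i_1<\cdots<i_\ell$ on time. Reassign their service units in increasing order, and likewise their feeder units. The schedule remains valid, since sorting preserves termwise inequalities and the deadlines are ordered as the generation times are.

We claim that the $j$th admitted event has index at most $i_j$ and uses units no later than those of $i_j$. Given the claim for $j-1$, every candidate for the $j$th admission with index at most $i_j$ is offered units no later than those of $i_j$. Thus $i_j$ is admitted unless an earlier candidate is, which proves the claim. For every $T$, the committed policy therefore maximizes the number of successes among events generated before $T$.
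\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{IEEEproof}
Simulate a feasible policy $\pi$ and copy its treatment of events. Every onboard event was collected in the preceding $D_{\max}$ slots, so there are at most $\Qs\lceil D_{\max}/P\rceil$ of them.

Copy a status collection only if the update is the newest of its flow that $\pi$ has collected up to and including that slot. When doing so, discard the flow's older onboard update unless it is being forwarded. Whenever $\pi$ forwards an update, forward the onboard update of that flow, if there is one.

At most one update per flow is stored. The newest collected update of each flow is always onboard or already delivered, so no age exceeds its value under $\pi$.
\end{IEEEproof}

\section{Proofs for the Storage Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:plans}}

\begin{IEEEproof}
An open slot $v$ has $0\le H-v\le D-1$. Hence $0<\rho_i(v)<W^2$, and for $i<n$,
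\[
\rho_{i+1}(v)-\rho_i(v)=W-2i-1-(H-v)>0 .
\]
Ignore the service link, and consider an assignment of ranked updates and the $k$ events to the $n$ open units with maximum reward. By these inequalities, it uses every unit, includes all $k$ events, and includes exactly the updates $k+1,\ldots,n$.

Delay by one slot costs update $i$ the amount $W-i>0$ and costs an event nothing. If a packet with a larger delay cost were in a strictly later slot than one with a smaller cost, exchanging them would increase the reward. The slots are therefore nondecreasing along the list of updates $k+1,\ldots,n$ followed by the events. This proves the first two statements.

Suppose a strategy earns $R_k$ on every $\omega_k$. The patterns agree before slot $\tau$, so its onboard set at boundary $\tau$ is the same for all $k$. On $\omega_k$ it forwards updates $k+1,\ldots,k+m$ by slot $\tau'$; these exist because $m\le\Qf\le n-k$. By~\eqref{eq:late}, fewer than $m$ of them are collected in slots $\tau,\ldots,\tau'-1$. At least one is therefore onboard at boundary $\tau$.

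The $N$ sets $\{k+1,\ldots,k+m\}$ are disjoint, so the strategy stores at least $N>B$ packets. Since rewards are integers, the last statement follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{IEEEproof}
Part~1 follows from Lemma~\ref{lem:reduction}. For part~2, use the flows and deadline of Section~\ref{subsec:general}, which have the stated sizes. Every frame reward lies in $[0,nW^2]$. Set
\[
\lambda=\frac1{2H(nW^2+1)},\qquad
\gamma=\frac{e^{-\lambda\tau}\lambda^n}{2\,n!}.
\]
Let $J$ be the supremum of the expected reward over strategies with storage $B$. Choose such a strategy $\sigma$ with expected reward above $J-\gamma$. Call $k$ \emph{bad} if $\sigma$ earns less than $R_k$ on $\omega_k$. Lemma~\ref{lem:plans} provides a bad $k$.

\emph{A better strategy with more storage.}
Strategy $\sigma'$ collects all $K+n$ updates at full rate from slot $0$, guards first. By~\eqref{eq:phase}, it can forward the guards in the closed units, so its frame is always regular. Put
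\[
t_1=\tau+1-D\ge(L-2(N+1))P+2 .
\]
The updates are all collected before slot $t_1$, because
\[
\Cs[0,t_1-1]\ge\Qs L-2(N+1)\Qs=(\Qs-1)L\ge\Qf L .
\]
Events generated before $t_1$ expire too early to use an open slot.

From $t_1$ on, $\sigma'$ simulates $\sigma$. It copies the collections of events generated at or after $t_1$, and the open-slot transmissions of events and ranked updates. This earns at least the reward of $\sigma$ on every pattern.

We make one exception. If the arrivals in slots $1,\ldots,\tau$ agree with $\omega_k$ for a bad $k$, then $\sigma'$ carries out plan $k$ and ignores later arrivals. It can detect this case because $\tau$ is a service slot.

To carry out the plan, it collects the $k$ events at full rate from slot $\tau$. The $j$th event is onboard by boundary $\tau+\lceil j/\Qs\rceil P$. It is assigned to open unit number $n-k+j\ge\Qf+j$, which lies in a slot at or after $\tau+\lceil j/\Qf\rceil P$. The event is thus onboard in time, and it is delivered by its deadline $\tau+D=H+1$.

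Condition on the exception for a bad $k$. A later arrival occurs in the frame with probability at most $\lambda H$. The conditional expected gain over $\sigma$ is therefore at least
\[
(1-\lambda H)-\lambda H\,nW^2=\tfrac12 .
\]
The conditioning event has probability $e^{-\lambda\tau}\lambda^k/k!\ge2\gamma$. Hence $\sigma'$ gains at least $\gamma$ over $\sigma$, and its expected reward $J'$ exceeds $J$. It also earns $R_k$ on every $\omega_k$.

\emph{The contracts.}
Run $\sigma'$ in every frame and discard each frame's leftover packets at its end. This policy uses finite storage. It is causal, since $D>P$ ensures that every event is reported at the first service slot at or after its generation. It meets the guard contracts.

Let $\varepsilon_i$ be its stale fraction for ranked flow $i$, and let $\eta$ be its miss fraction. These are below one, because $\sigma'$ forwards every ranked update on $\omega_0$ and forwards $\Qf$ events on $\omega_{\Qf}$. The resulting workload is servable by construction.

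Since $n<\tau$, the fresh intervals produced for a ranked flow by different frames are disjoint. The frames are identically distributed, so
\begin{equation}\label{eq:weighted}
\sum_{i=1}^n(W-i)H(1-\varepsilon_i)+W^2\lambda H(1-\eta)=J'.
\end{equation}

\emph{Infeasibility with storage $B$.}
Suppose a policy $\pi$ with storage $B$ meets these contracts. Over times $1,\ldots,TH$, count each fresh boundary of ranked flow $i$ with weight $W-i$, and each generated event that succeeds with weight $W^2$. Call the total $\Sigma_T$. The contracts and~\eqref{eq:weighted} give
\[
\liminf_{T\to\infty}\E\Sigma_T/T\ge J'.
\]

Charge each counted item to a transmission that produces it. Initial timestamps and transmissions outside the first $T$ frames account for $O(1)$. In a regular frame, the closed units carry only guards. Ranked updates from earlier frames produce no fresh boundary when sent in an open slot, since $n<\tau$. A regular frame is thus charged at most its reward.

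An irregular frame is charged at most a constant. Every irregular frame $f\ge1$ makes a guard flow stale at $fH+\tau$, so the expected number of irregular frames among the first $T$ is $o(T)$.

Finally, fix the seeds of $\pi$ and all arrivals through slot $fH$. Its handling of the packets of frame $f$ on that frame's units is then a strategy with storage $B$. The frame's arrivals are independent of what was fixed, so its expected reward is at most $J$. It follows that $\E\Sigma_T\le TJ+o(T)$, contradicting $J'>J$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{IEEEproof}
Use the flows of Section~\ref{subsec:gap} with an even $n\ge30(B+2r+2)$, to be increased below. Then $K>0$. Write $\chi_j(\mu)=\E[Z-j]^+$ for $Z\sim\operatorname{Poisson}(\mu)$.

\emph{Part 1: the policy.}
Give each frame $G$ credits. A late event in a peak period costs two credits, and any other event costs one. Accept events in generation order, up to $r$ per period, whenever the remaining credits suffice. Let $e_k$ and $y_k$ count the accepted early and late events of period $k$. Put $z_k=y_k$ in peak periods and $z_k=0$ otherwise, with $z_{-1}=0$.

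Split the fast flows into two groups of $r$, which are \emph{due} in alternate periods. In slot $3k$, collect:
\begin{itemize}
\item the $e_k$ accepted early events;
\item the $z_{k-1}$ fast updates postponed from period $k-1$, as defined below;
\item in a peak period, update $k-1$ of $r-e_k$ due flows, as reserves.
\end{itemize}
These are at most $2r$ packets.

In slot $3k+1$, choose $z_k\le r-e_k$ flows that have reserves, and postpone their update $k$ to the next period. Collect update $k$ of the other $r-z_k$ due flows, the $y_k$ accepted late events, and any new pinned updates. These are at most $2r+1$ packets.

Discard the reserves of flows that were not postponed, and forward all the other packets just listed. Their number is at most
\[
r+(r+1)+(e_k+y_k)+z_{k-1}\le4r+1 .
\]
A flow due in period $k$ forwards update $k-1$ or $k$ in period $k$, and update $k$ by period $k+1$. The fast and pinned requirements therefore hold, and all accepted events succeed.

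Use the spare service units to collect the frame's bulk updates, and the spare feeder units to forward them. In each period, spare service units minus spare feeder units equals one minus the number of discarded reserves. This difference is $1$ off-peak and at least $1-r$ in a peak period. As $L_1=(r-1)n$, its partial sums from the start of a frame are nonnegative. Every spare feeder unit thus carries a bulk update until all $K$ have been forwarded.

In one frame, accepted events and postponed updates take at most $G+r$ feeder units. The term $r$ covers postponements from the previous frame. The spare feeder units therefore number at least
\[
(4r+1)L-rL-(r+1)n-G-r=K .
\]
The bulk requirement holds, and storage $K+4r+2$ suffices.

\emph{Part 1: the miss fraction.}
Let $X$ be the total cost of all events of a frame, accepted or not. After the first frame, it has mean $(3r+1)\lambda n$ and variance $O(n)$. Chebyshev's inequality gives $\Pr\{X>G\}\to0$ as $n\to\infty$. If $X\le G$, only the limit of $r$ events per period causes misses. Hence
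\[
M\le\frac{\chi_r(3\lambda)+r\Pr\{X>G\}}{3\lambda}.
\]
We have $[Z-r]^+\le\binom Z{r+1}$, with strict inequality at $Z=r+2$. Thus $\chi_r(\mu)<\mu^{r+1}/(r+1)!$, and part~1 holds for all large $n$.

\emph{Part 2: room for late events.}
Let $\pi$ have storage $B$ and meet the freshness contracts. Call a frame regular if all its fast, pinned and bulk requirements are met. Let $\delta_f$ be the probability that frame $f$ is irregular. Each irregular frame $f\ge1$ causes a stale boundary at the end of one of its periods, so
\begin{equation}\label{eq:irregular}
\frac1T\sum_{f=1}^T\delta_f\to0 .
\end{equation}

Fix $f\ge1$, and number slots, periods and fast updates from the start of that frame. For $L_1<k<L$, let $I_k$ count the fast flows whose update $k-1$ is collected before slot $3k+1$. Put $U_k=[I_k-r]^+$, and let $Z_k$ be the number of late events of period $k$. All sums over $k$ below run over these $n-1$ indices.

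In a regular frame, slot $3k+1$ must collect $r+1$ pinned updates and an update from each of the other $2r-I_k$ fast flows. Its capacity is $2r+1$. Hence $I_k\ge r$, and at most $U_k=I_k-r$ late events succeed.

By causality, $U_k$ is independent of $Z_k$. Write $\chi=\chi_1(\lambda)=\lambda-1+e^{-\lambda}$. For $\lambda\le1/3$,
\begin{equation}\label{eq:chi}
\tfrac49\lambda^2\le\chi\le\tfrac12\lambda^2\le\tfrac1{18}.
\end{equation}
Since $\chi_0(\lambda)=\lambda\ge2\chi$, we have $\chi_j(\lambda)\ge(2-j)\chi$ for every integer $j\ge0$. The expected number $\mu_f$ of misses in the frame therefore satisfies
\begin{equation}\label{eq:misses}
\begin{aligned}
\mu_f&\ge\sum_k\E[Z_k-U_k]^+-O(\delta_f)\\
&\ge\chi\Bigl(2(n-1)-\sum_k\E U_k\Bigr)-O(\delta_f).
\end{aligned}
\end{equation}
The error term covers irregular frames, in which at most $\cs$ late events per period can succeed. Implied constants do not depend on $f$.

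\emph{Part 2: counting packets.}
Let $\mathcal T$ be the set of packets that are forwarded in an off-peak period of the frame, are onboard at boundary $3L_1$, or are collected in one of its peak periods. It contains every packet forwarded in the frame, and
\[
|\mathcal T|\le(4r+1)L_1+B+(4r+2)n=(4r+1)L+n+B .
\]
In a regular frame, $\mathcal T$ contains the following disjoint sets:
\begin{itemize}
\item the $K$ bulk updates and the $(r+1)n$ pinned updates;
\item the frame's successful events, whose number we call $Y$;
\item $rL_1$ fast updates with indices below $L_1$, one per fast flow from each index pair $\{0,1\},\ldots,\{L_1-2,L_1-1\}$;
\item the $\sum_kI_k$ fast updates counted by the $I_k$, which have indices at least $L_1$.
\end{itemize}
Substituting $K$ from~\eqref{eq:gap-parameters} and $I_k=U_k+r$ gives
\[
\sum_kU_k+Y\le n+B+G+2r .
\]
The left side is bounded by a constant in irregular frames as well. Also $\E Y=3\lambda L-\mu_f$ and $G\le3\lambda L+(\lambda+1/30)n$. Since $\lambda\le1/3$,
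\[
\sum_k\E U_k\le\tfrac{41}{30}n+B+2r+\mu_f+O(\delta_f).
\]

Insert this bound in~\eqref{eq:misses} and use $B+2r+2\le n/30$ to obtain
\[
(1+\chi)\mu_f\ge\tfrac35n\chi-O(\delta_f).
\]
By~\eqref{eq:chi}, $\mu_f\ge\frac{24}{95}\lambda^2n-O(\delta_f)$. A frame has $3\lambda rn$ events on average. Averaging over frames with~\eqref{eq:irregular} gives
\[
M\ge\frac{8\lambda}{95r}>\frac{\lambda}{12r},
\]
which proves part~2.
\end{IEEEproof}

\end{document}
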